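\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bK}{\mathbf K}
\newcommand{\bc}{\mathbf c}
\newcommand{\br}{\mathbf r}
\newcommand{\E}{\mathbb E}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\Ktot}{K_{\text{tot}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Near-optimal receptor abundances from the birth and death\\ of Poisson neurons with baseline firing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Olfactory sensory neurons are replaced throughout life, and it has been proposed that this turnover tunes receptor abundances to maximize information about odors. The proposal was worked out for Gaussian odors, linear receptors, and Gaussian noise. For spiking neurons the information need not be concave in the abundances, and can have several local maxima. We show that one universal term removes this obstacle. Consider conditionally independent Poisson neurons with bounded rates that stay above a positive baseline, observed in sniffs whose duration has a bounded density on a finite range. Let $n_a$ be the mean baseline spike count of receptor type $a$ in the shortest sniff. We prove that the information minus $C\sum_a 1/n_a$ is concave wherever all $n_a\ge 10$. The explicit constant $C$ depends only on the distribution of durations; the odor statistics, the receptor nonlinearities, and the number of types are arbitrary. In a logistic model of turnover, this correction is exactly a constant birth rate. If Bayesian prediction errors promote survival, the abundances converge exponentially to a unique steady state, at a rate set by the neuronal lifetime. This state falls short of any distribution of the same neurons, with counts $n_a'$, by at most $2C\sum_a 1/n_a'$ nats. Finally, we show that achieving the same guarantee with a sufficiently small constant is NP-hard.
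\end{abstract}

\tableofcontents

\section{Introduction}

The efficient-coding hypothesis holds that sensory systems spend their limited resources so as to convey as much information as possible~\cite{Barlow}. If a circuit is to become efficient through experience, it must be able to find a good code by making small changes to the one it has. The mammalian nose is a natural place to ask when this is possible. Each olfactory sensory neuron (OSN) expresses one receptor type, OSNs are continually replaced, and the abundances of the different types depend on what the animal smells~\cite{Santoro,Ibarra}.

Te\c sileanu, Cocco, Monasson, and Balasubramanian~\cite{TCMB} proposed that these abundances maximize the mutual information between odors and glomerular responses. They solved a model with Gaussian odors, linear receptors, and Gaussian noise, and gave a birth and death rule that reached the optimum in simulations. They left sparse odor scenes and realistic receptors for future work, and raised the possibility that local optima obstruct adaptation. This leaves a basic question open: can turnover find an efficient code when odors are far from Gaussian, receptors saturate, and neurons communicate with spikes?

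The difficulty lies in the spikes. With additive Gaussian noise, information is concave in the abundances for every input distribution~\cite{Payaro}, so the model of~\cite{TCMB} has no spurious local optima. With Poisson noise, information is still concave when all populations grow in proportion~\cite{Atar,Gorle}. Concavity under the transfer of resources between channels has been seen numerically in small examples~\cite{Fahad}, but Kireeva and Mourrat proved that it fails in general~\cite{KM}.

Here we determine how large this failure can be, assuming that firing rates stay above a baseline and that sniff durations vary. We show that: (a) once each glomerulus receives ten baseline spikes per sniff, subtracting a multiple of $\sum_a 1/K_a$ makes the information exactly concave in the abundances $K_a$, in every environment; (b) a constant supply of newborn neurons implements this subtraction, so that turnover guided by Bayesian prediction errors converges to a near-optimal distribution; and (c) the resulting guarantee is the best possible for a polynomial-time procedure, up to a constant factor, unless $\mathrm P=\mathrm{NP}$.

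Earlier routes to tractable efficient coding are of a different kind. Approximations based on Fisher information~\cite{Brunel,Ganguli} require smooth tuning and a stimulus that is well resolved by the population. Convex formulations in terms of representational similarity~\cite{Dorrell} optimize other objectives. Greedy selection of conditionally independent sensors works with the exact information, but guarantees only a fraction $1-1/e$ of the optimum~\cite{Krause}. Our bounds concern the exact information at finite spike counts, and allow the odor to remain highly ambiguous after a sniff.

\section{Spiking response model}

An olfactory scene is a concentration vector $\bc$ drawn from an arbitrary distribution $P(\bc)$. There are $M$ receptor types, with $K_a$ neurons of type $a$ converging on a common glomerulus. As in~\cite{TCMB}, the abundances $\bK=(K_1,\dots,K_M)$ are non-negative real numbers. We make two assumptions.

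\paragraph{(A1) Poisson spiking with a baseline.} Given $\bc$, neurons fire as independent Poisson processes. The rate $f_a(\bc)$ of a neuron of type $a$ is a bounded measurable function, with $f_a(\bc)\ge f_0>0$.

\paragraph{(A2) Variable sniffs.} The duration $T$ of a sniff is independent of $\bc$ and known to the brain. In units of the shortest sniff, it has a density $w$ on a finite interval $[1,T_{\max}]$, and $\kappa$ is a constant such that
\begin{equation}
t^2w(t)\le\kappa\,.
\end{equation}

The upper bounds on rates and durations do not enter any of our estimates. Normalization of $w$ forces $\kappa\ge1$, and durations that are uniform on $[1,2]$ allow $\kappa=4$. The important quantities will be the baseline spike counts and their average,
\begin{equation}
n_a=f_0K_a\,,\qquad \bar n=f_0\Ktot/M\,,\qquad \Ktot=\sum_aK_a\,.
\end{equation}

\subsection{Information and prediction errors}

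Let $I(\bK)$ be the mutual information, in nats, between $\bc$ and glomerular counts $r_a\sim\text{Poisson}(K_af_a(\bc))$. Counts are sufficient statistics for the spike trains, so the information gained in a sniff is
\begin{equation}
F(\bK)=\int w(t)\,I(t\bK)\,dt\,.
\end{equation}
Efficient coding asks for the maximum of $F$ at fixed $\Ktot$.

Suppose that the bulb forms a prediction $\hat f_a>0$ of each rate, using $T$ and the counts in all glomeruli. We measure its error by
\begin{equation}\label{eq:loss}
L_a=\E\bigl[T\,\ell(f_a,\hat f_a)\bigr]\,,\qquad \ell(x,z)=x\log\frac xz-x+z\ge0\,,
\end{equation}
where $\E$ averages over odors, durations, and spikes. The best prediction is the posterior mean $\avg{f_a}$, which we call the Bayesian prediction. A known identity for Poisson channels~\cite{Guo,Atar,Wang} relates its error to the value of one more neuron (see Appendix~\ref{app:basic}):
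\begin{equation}\label{eq:grad}
L_a=\frac{\partial F}{\partial K_a}+\E\bigl[T\,\ell(\avg{f_a},\hat f_a)\bigr]\,.
\end{equation}
The last term vanishes for the Bayesian prediction. Thus a neuron is valuable to the extent that its rate cannot be inferred from the spikes already available.

\section{Information is concave up to a universal correction}

\subsection{Poisson neurons}

Let $\Omega=\{\bK: n_a\ge10\text{ for all }a\}$. Our main result bounds the upward curvature of the information on this set.

\begin{theorem}\label{thm:concave}
Assume (A1) and (A2). For every $\bK\in\Omega$ and every $\mathbf d\in\mathbb R^M$,
\begin{equation}\label{eq:curv}
\sum_{a,b}d_ad_b\,\frac{\partial^2F}{\partial K_a\partial K_b}\le 7\kappa\sum_a\frac1{n_a}\Bigl(\frac{d_a}{K_a}\Bigr)^2 .
\end{equation}
Consequently, $F(\bK)-4\kappa\sum_a1/n_a$ is strictly concave on $\Omega$.
\end{theorem}

The correction is a sum of separate terms, one for each type, even though the responses may be strongly correlated. Its coefficient does not grow with $M$ or with the dynamic range of the receptors. The theorem does not follow from approximating large Poisson counts by Gaussians, since a function can be close to a concave one and still have many local maxima.

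The proof, in Appendix~\ref{app:curv}, has two steps. First, the second derivatives of $I$ measure the redundancy between pairs of types. We show that the part of this redundancy that can break concavity is controlled by a sum of single-type terms. Each is the product of the current uncertainty about $f_a$ and the speed at which the whole population is removing that uncertainty.

Second, this speed can be large when many types are correlated, but it cannot stay large. After one unit of time, glomerulus $a$ alone has fixed $f_a$ to a relative accuracy of about $n_a^{-1/2}$. The other glomeruli can remove only what is left, however many of them there are. Averaging over sniff durations turns this observation into eq.~\eqref{eq:curv}.

\subsection{Other kinds of neural noise}

Theorem~\ref{thm:concave} also covers neurons with discrete, non-Poisson responses, provided that they are recruited at random. Suppose that each neuron independently produces one of $J$ response patterns, with probabilities $p_{aj}(\bc)\ge p_0>0$. Suppose also that the numbers of neurons recruited in a sniff are independent Poisson variables with means $TK_a$, where $T$ obeys (A2). By Poisson splitting, as used in~\cite{KM,Gorle}, the pattern counts are then conditionally independent Poisson variables with means $TK_ap_{aj}(\bc)$. Applying the theorem to these $MJ$ channels shows that $F-(4\kappa J/p_0)\sum_a1/K_a$ is strictly concave wherever all $p_0K_a\ge10$.

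\section{A constant birth rate leads to a unique, near-optimal distribution}

The logistic dynamics of~\cite{TCMB} moves each abundance along the information gradient, less a fixed cost per neuron, with a mobility $K_a^2$. The derivative of the correction $-1/K_a$ is $1/K_a^2$, which exactly cancels this mobility. Including the correction therefore adds a constant to the growth rate:
\begin{equation}\label{eq:dyn}
\frac{dK_a}{ds}=\alpha\bigl\{\nu-K_a^2\,(\lambda-L_a)\bigr\}\,.
\end{equation}
Here $s$ is time on the scale of turnover and $\alpha>0$. Neurons of every type are born at the same rate $\alpha\nu$, as they would be if precursors chose a receptor at random. Each dies at a rate $\alpha K_a(\lambda-L_a)$, which rises with crowding and falls with prediction error. We take
\begin{equation}\label{eq:params}
\nu=8\kappa/f_0\,,\qquad 0<\lambda<\nu f_0^2/100\,.
\end{equation}
This involves no fine tuning, since a larger $\nu$ amounts to using a larger $\kappa$ in (A2). The parameter $\lambda$ sets the population size. With Bayesian predictions, every steady-state value $\bar n\ge23$ can be obtained within the stated range (Appendix~\ref{app:dyn}).

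\subsection{Bayesian predictions}

When $\hat f_a=\avg{f_a}$, eq.~\eqref{eq:dyn} reads $dK_a/ds=\alpha K_a^2\,\partial W/\partial K_a$, with
\begin{equation}
W(\bK)=F(\bK)-8\kappa\sum_a\frac1{n_a}-\lambda\sum_aK_a\,.
\end{equation}
We measure the distance to a steady state $\bK^\infty$ by
\begin{equation}
D=\sum_a\Bigl(\frac{K_a^\infty}{K_a}-1-\log\frac{K_a^\infty}{K_a}\Bigr)\,,
\end{equation}
which for small deviations is half the sum of the squared relative errors.

\begin{theorem}\label{thm:dyn}
Assume (A1), (A2), eq.~\eqref{eq:params}, and Bayesian predictions.

\textup{(a)} Equation~\eqref{eq:dyn} has a unique steady state $\bK^\infty$. Every trajectory enters $\Omega$ in finite time and remains there. For a trajectory starting in $\Omega$,
\begin{equation}\label{eq:rate}
D(s)\le D(0)\,e^{-s/(2\tau)}\,,\qquad \tau=\max_a\frac{K_a^\infty}{\alpha\nu}\,.
\end{equation}

\textup{(b)} Let $\Ktot=\sum_aK_a^\infty$. For every distribution $\bK'$ of at most $\Ktot$ neurons, with $n_a'=f_0K_a'$,
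\begin{equation}\label{eq:gap}
F(\bK')-F(\bK^\infty)\le 8\kappa\sum_a\frac1{n_a'}\,.
\end{equation}
If $\bar n\ge8\kappa$, the following bound also holds, and stays finite when $\bK'$ omits some types:
\begin{equation}\label{eq:gap2}
F(\bK')-F(\bK^\infty)\le 8\sum_a\min\Bigl\{\frac\kappa{n_a'},\sqrt{\frac\kappa{\bar n}}\Bigr\}\,.
\end{equation}
\end{theorem}

The ratio $K_a^\infty/(\alpha\nu)$ is the mean lifetime of a neuron of type $a$ at steady state. Thus $D$ falls by at least a factor of $e$ every two lifetimes of the longest-lived type, whatever the correlations between receptors.

In part (b) we may take $\bK'$ to be the global optimum. For illustration, a type with $10^4$ neurons in the optimum, a baseline of $1$~Hz, and a shortest sniff of $0.1$~s has $n_a'=10^3$. With $\kappa=4$, it contributes $0.032$ nats to the bound.

\subsection{Imperfect predictions}

A real circuit can only approximate the posterior mean. Its excess error, summed over the neurons currently present, is
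\begin{equation}
\Delta=\sum_aK_a\,\E\bigl[T\,\ell(\avg{f_a},\hat f_a)\bigr]\,.
\end{equation}

\begin{theorem}\label{thm:robust}
Assume (A1), (A2), and eq.~\eqref{eq:params}. Let the predictions be arbitrary and allow them to change with $s$. With $\bK^\infty$ as in Theorem~\ref{thm:dyn}, every solution of eq.~\eqref{eq:dyn} on $[0,S]$ that starts in $\Omega$ obeys
\begin{equation}
\frac1S\int_0^S\bigl[W(\bK^\infty)-W(\bK(s))\bigr]\,ds\le\frac{D(0)}{\alpha S}+\frac1S\int_0^S\Delta(s)\,ds\,.
\end{equation}
\end{theorem}

In the long run, the average deficit in $W$ is thus at most the average excess error of the bulb. The predictor may be learning while the epithelium changes. It has to be accurate only for the abundances that are actually visited.

\subsection{Sniffs of fixed duration}

Variable durations can be dispensed with at the price of a weaker bound. Let every sniff last $1+\eta$, with $0<\eta\le1$. Let the Bayesian prediction be made from the spikes received up to a time $T$ drawn uniformly from $[1,1+\eta]$. Then (A2) holds for this readout time, with $\kappa=4/\eta$. Since $0\le K_a\,\partial I/\partial K_a\le1$ (Appendix~\ref{app:basic}), the information in a whole sniff lies between $F$ and $F+M\eta$. By eq.~\eqref{eq:gap}, its deficit at steady state is at most $M\eta+(32/\eta)\sum_a1/n_a'$. Against distributions with all $n_a'\ge n\ge32$, the choice $\eta=\sqrt{32/n}$ makes this less than $12M/\sqrt n$.

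\subsection{A test that does not require odor statistics}

At steady state, eq.~\eqref{eq:dyn} gives
\begin{equation}\label{eq:test}
L_a=\lambda-\nu/K_a^2\,.
\end{equation}
Abundant types should therefore have nearly equal prediction errors per neuron, and rare types should have smaller ones. This parallels the equalization of estimation errors under optimal power allocation in Gaussian channels~\cite{Lozano}. Equation~\eqref{eq:test} involves only abundances, firing rates, and spike counts. It could be tested by recording in an animal's habitual environment, without measuring odorant concentrations or receptor affinities.

\section{Closing the remaining gap is computationally hard}

One might hope to remove the correction by a better analysis, or the gap in eq.~\eqref{eq:gap} by a better mechanism. In the worst case, neither can be reduced by more than a constant factor.

\begin{theorem}\label{thm:hard}
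Let $T$ be uniform on $[1,2]$ and let $f_0=1/2$. There is an absolute constant $\zeta>0$ such that the following hold for every fixed $\bar n\ge1$, with receptors whose rates are affine in $\bc$ and lie in $[1/2,3/2]$.

\textup{(a)} There is an example with two types in which $F$ has two separate local maxima at fixed $\Ktot$, and $F-\zeta\sum_a1/n_a$ is not concave near $n_1=n_2=\bar n$.

\textup{(b)} Given the receptors and an environment specified as a mixture of six product distributions, it is NP-hard to find a distribution $\bK$ of $\Ktot=M\bar n/f_0$ neurons such that
\begin{equation}\label{eq:hard}
F(\bK')-F(\bK)\le\zeta\sum_a\frac1{n_a'}
\end{equation}
for all $\bK'$ with the same total. In particular, it is NP-hard to come within $\zeta M/\bar n$ nats of the optimum.
\end{theorem}

For these durations, turnover achieves eq.~\eqref{eq:hard} with $32$ in place of $\zeta$. The construction (Appendix~\ref{app:hard}) starts from the example of~\cite{KM}, in which one type is excited and another inhibited by the same odorant. Poisson noise makes either pure population slightly better than a mixture, so that the pair behaves like a binary spin. We couple many such pairs through shared odorants, and the best distribution then encodes a large cut in a graph. Posterior means are easy to compute in these environments, so the difficulty lies in choosing the abundances.

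\section{Discussion}

We have shown that, for Poisson neurons with a firing baseline and variable sniffs, a constant birth rate is enough to cancel all the upward curvature of the information. The argument uses no property of the odor distribution. It therefore applies to the sparse scenes and competitive binding models discussed in~\cite{TCMB}, as long as the rates obey (A1). It applies equally to other populations of conditionally independent sensors that satisfy our two assumptions.

The result suggests a role for random receptor choice in a system that adapts. It also suggests a benefit of massive convergence beyond noise reduction: large glomerular counts make near-optimal abundances reachable by gradual change. Only the net growth rate enters eq.~\eqref{eq:dyn}, so the term containing $L_a$ could equally arise from the odor-stimulated neurogenesis reported for some types~\cite{Hossain}. If it acts only through survival, the death rate should be cut off at zero. With Bayesian predictions, the modified dynamics still converges to $\bK^\infty$ (Appendix~\ref{app:dyn}), although we do not claim the rate in eq.~\eqref{eq:rate} for it.

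The mechanism requires that a neuron compare its own drive $f_a$, reflected for instance in its receptor current, with a signal from the bulb. OSN survival is known to depend on the bulb~\cite{Schwob}, but this comparison is a hypothesis. We have bounded the cost of imperfect predictions without showing how good ones are learned. We have also used ensemble-averaged dynamics, and have not treated noise shared between neurons.

Two mathematical questions remain. We do not know whether Theorem~\ref{thm:concave} holds, with a constant independent of $M$, when the observation time is fixed. Nor do we know whether the cost $\sqrt{\kappa/\bar n}$ that eq.~\eqref{eq:gap2} assigns to omitted types is necessary, since Theorem~\ref{thm:hard} only forces a cost of order $1/\bar n$ per type.

\section{Materials and methods}

All results are analytical, and the proofs are given in the appendices. No data or simulations were used.

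\appendix
\numberwithin{equation}{section}

\section{Derivatives of the mutual information}\label{app:basic}

We write $\partial_a=\partial/\partial K_a$ and use angle brackets for posterior averages. The loss $\ell$ is homogeneous of degree one. It also satisfies
\begin{equation}\label{eq:pyth}
\ell(x,z)\le\frac{(x-z)^2}z\,,\qquad
\avg{\ell(f,z)}=\avg{\ell(f,\avg f)}+\ell(\avg f,z)
\end{equation}
for any $z>0$ determined by the observations. The inequality follows from $\log u\le u-1$, and the identity from expanding both sides.

\subsection{Deriving the gradient and the Hessian}

The following identities are known in closely related forms~\cite{Guo,Atar,KM}. We include a derivation for our setting.

\begin{lemma}\label{lem:der}
Under (A1), $I$ is twice continuously differentiable on the non-negative orthant, and
\begin{equation}
\partial_aI=\E\,\ell(f_a,\avg{f_a})\,,\qquad
\partial_a\partial_bI=-\E\,h_{ab}\,,\qquad
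h_{ab}=\ell\bigl(\avg{f_af_b},\avg{f_a}\avg{f_b}\bigr)\ge0\,.
\end{equation}
\end{lemma}

\begin{proof}
Increasing $K_b$ by $\delta$ is equivalent to observing an extra count $r'\sim\text{Poisson}(\delta f_b)$, because the pooled count is sufficient. All error terms below are uniform in $\bK$ and $\br$, since the rates are bounded above and below.

The gain in information is $\E\sum_{r'}\ell\bigl(P(r'|\bc),P(r'|\br)\bigr)$. The term $r'=1$ contributes $\delta\,\E\,\ell(f_b,\avg{f_b})+O(\delta^2)$, and the other terms sum to $O(\delta^2)$. This gives the first formula.

Next let $m$ and $m'$ be the posterior means of $f_a$ before and after observing $r'$. By eq.~\eqref{eq:pyth}, the observation lowers $\E\,\ell(f_a,\avg{f_a})$ by $\E\,\ell(m',m)$. If $r'=0$, then $m'-m=O(\delta)$ and $\ell(m',m)=O(\delta^2)$. The event $r'\ge2$ has probability $O(\delta^2)$. The event $r'=1$ has conditional probability $\delta\avg{f_b}+O(\delta^2)$, and gives $m'=\avg{f_af_b}/\avg{f_b}+O(\delta)$. By homogeneity, $\E\,\ell(m',m)=\delta\,\E\,h_{ab}+O(\delta^2)$.

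The same case distinction shows that the expectation of a smooth function of these posterior moments is Lipschitz in $\bK$. The one-sided derivatives just computed are therefore continuous, which gives the stated regularity.
\end{proof}

Averaging over $T$ and using eq.~\eqref{eq:pyth} yields eq.~\eqref{eq:grad}.

\subsection{What a single glomerulus reveals about its own rate}

Let $r\sim\text{Poisson}(\mu)$, and for an integer $j\ge1$ define $Q_j=(\mu-r-j)^2/(r+j)$. Shifting the summation index by $j$ gives
\begin{equation}
\E\,Q_j^{\,j}\le\sum_{r\ge0}e^{-\mu}\frac{\mu^r}{r!}\,\frac{(\mu-r-j)^{2j}}{(r+1)\cdots(r+j)}\le\frac{\E(r-\mu)^{2j}}{\mu^j}\,.
\end{equation}
The central moments of orders $2$, $4$, and $8$ are $\mu$, $3\mu^2+\mu$, and $105\mu^4+490\mu^3+119\mu^2+\mu$. Hence $\E Q_1\le1$ for all $\mu>0$. For $\mu\ge10$ we get $\E Q_2^2\le3.1$ and $\E Q_4^4\le155.2$. With $\|X\|_p=(\E|X|^p)^{1/p}$, this means that
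\begin{equation}\label{eq:moments}
2\|Q_2\|_2\le3.53\,,\qquad\|Q_4\|_4\le3.53\,.
\end{equation}
By conditioning, these bounds also hold for random $\mu$ in the same ranges.

Take $\mu=K_af_a$ and $r=r_a$. Lemma~\ref{lem:der} and eq.~\eqref{eq:pyth} give $K_a\partial_aI=\E\,\ell(\mu,\avg\mu)\le\E\,\ell(\mu,r+1)\le\E Q_1$. Therefore
\begin{equation}\label{eq:ceiling}
0\le K_a\,\partial_aI\le1\,,\qquad 0\le K_a\,\partial_aF\le1\,.
\end{equation}

\section{Deriving the curvature bound}\label{app:curv}

\subsection{Reducing the Hessian to single-type terms}

Define the relative posterior covariances and variances
\begin{equation}
x_{ab}=\frac{\avg{f_af_b}}{\avg{f_a}\avg{f_b}}-1>-1\,,\qquad y_a=x_{aa}\,.
\end{equation}
The matrix $(x_{ab})$ is positive semidefinite, so $|x_{ab}|\le\sqrt{y_ay_b}$. In these variables,
\begin{equation}\label{eq:phi}
h_{ab}=\avg{f_a}\avg{f_b}\,\phi(x_{ab})\,,\qquad\phi(x)=(1+x)\log(1+x)-x\,.
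\end{equation}

\begin{lemma}\label{lem:diag}
For every posterior distribution, all positive $K_a$, and all real $d_a$,
\begin{equation}
-\sum_{a,b}d_ad_b\,h_{ab}\le\frac12\sum_a\frac{d_a^2}{K_a}\,y_a\sum_bK_bh_{ab}\,.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $h^0_{ab}=\frac12\avg{f_a}\avg{f_b}\,x_{ab}^2$ is positive semidefinite by the Schur product theorem. This is also the reason for concavity with Gaussian noise~\cite{Payaro}.

The function $\log(1+x)-2x/(2+x)$ is increasing for $x>-1$ and vanishes at zero, so $\phi(x)-x^2/(2+x)$ has the sign of $x$. Since $\phi''(x)=1/(1+x)$ and $\phi(0)=\phi'(0)=0$, the difference $\phi(x)-x^2/2$ has the opposite sign. Thus $x^2/2$ lies between $\phi(x)$ and $(1+x/2)\phi(x)$, and
\begin{equation}
|h_{ab}-h^0_{ab}|\le\tfrac12|x_{ab}|\,h_{ab}\le\tfrac12\sqrt{y_ay_b}\,h_{ab}\,.
\end{equation}
It follows that $-\sum d_ad_bh_{ab}\le\frac12\sum|d_ad_b|\sqrt{y_ay_b}\,h_{ab}$. To finish, insert
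\begin{equation}
|d_ad_b|\sqrt{y_ay_b}\le\frac12\Bigl(d_a^2y_a\frac{K_b}{K_a}+d_b^2y_b\frac{K_a}{K_b}\Bigr)
\end{equation}
and use the symmetry of $h_{ab}$.
\end{proof}

\subsection{Bounding the uncertainty that remains to be removed}

Fix $\bK$ and let the spike trains run until time $T_{\max}$. Write $\avg\cdot_t$ for the conditional expectation given all spikes up to time $t$. Let $y_a(t)$ and $h_{ab}(t)$ be computed from the corresponding posterior. This posterior depends only on the counts at time $t$, so it is the posterior of Lemma~\ref{lem:der} at abundances $t\bK$.

\begin{lemma}\label{lem:time}
Assume (A1). If $n_a\ge10$, then
\begin{equation}
\E\int_1^{T_{\max}}y_a(t)\,u(t)\,dt\le\frac{14}{n_a}\,,\qquad\text{where }u(t)=K_a\sum_bK_bh_{ab}(t)\,.
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu=K_af_a(\bc)\ge n_a$, and let $r$ be the count of glomerulus $a$ during $[0,1]$. Define $Q_2$ and $Q_4$ from $\mu$ and $r$ as above. The count $r$ is known at every time $t\ge1$. Let $A=\int_1^{T_{\max}}u(t)\,dt$, which is non-negative and bounded.

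\emph{The total reduction of uncertainty is small.} Given the spikes up to time $t\ge1$, the future obeys the same model, with the current posterior as its prior. Apply Lemma~\ref{lem:der} to that prior and integrate the derivative of $K_a\partial_aI$ along the ray in the direction $\bK$. Dropping the non-negative final value gives
\begin{equation}
\Bigl\langle\int_t^{T_{\max}}u(t')\,dt'\Bigr\rangle_t\le\avg{\ell(\mu,\avg\mu_t)}_t\le\avg{\ell(\mu,r+2)}_t\le\avg{Q_2}_t\,,
\end{equation}
where the last two steps use eq.~\eqref{eq:pyth}. We now follow the classical energy argument for increasing processes~\cite{Garsia}. Because $u(t)$ is known at time $t$,
\begin{equation}
\E A^2=2\,\E\int_1^{T_{\max}}\!u(t)\int_t^{T_{\max}}\!u(t')\,dt'\,dt\le2\,\E\int_1^{T_{\max}}\!u(t)\avg{Q_2}_t\,dt=2\,\E[AQ_2]\,.
\end{equation}
The Cauchy--Schwarz inequality and eq.~\eqref{eq:moments} give $\|A\|_2\le2\|Q_2\|_2\le3.53$.

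\emph{One random variable controls the variance at all times.} Put $z=r+4$, $m=\avg\mu_t\ge n_a$, and $q=\avg{Q_4}_t$. The posterior variance of $\mu$ is
\begin{equation}
zq-(z-m)^2=mq+(z-m)q-(z-m)^2\le mq+q^2/4\,.
\end{equation}
Dividing by $m^2$ and using $q^2\le\avg{Q_4^2}_t$, we find
\begin{equation}
y_a(t)\le\avg X_t\,,\qquad X=\frac{Q_4}{n_a}+\frac{Q_4^2}{4n_a^2}\,.
\end{equation}
By eq.~\eqref{eq:moments}, $\|X\|_2\le(3.53+3.53^2/40)/n_a\le3.85/n_a$.

Combining the two estimates,
\[
\E\int_1^{T_{\max}}y_a(t)u(t)\,dt\le\E\int_1^{T_{\max}}\avg X_t\,u(t)\,dt=\E[XA]\le\frac{3.85\times3.53}{n_a}<\frac{14}{n_a}\,.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:concave}}

By Lemma~\ref{lem:der}, $\partial_a\partial_bF=-\int t^2w(t)\,\E\,h_{ab}(t)\,dt$. Apply Lemma~\ref{lem:diag} at each time. Its right-hand side is non-negative, so we may then replace $t^2w(t)$ by $\kappa$. Lemma~\ref{lem:time} gives
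\begin{equation}
\sum_{a,b}d_ad_b\,\partial_a\partial_bF\le\frac\kappa2\sum_a\frac{d_a^2}{K_a^2}\cdot\frac{14}{n_a}\,,
\end{equation}
which is eq.~\eqref{eq:curv}. The second derivative of $4\kappa/n_a$ with respect to $K_a$ is $8\kappa/(n_aK_a^2)$, so strict concavity follows.\qed

\section{Convergence of the dynamical model}\label{app:dyn}

In this appendix the predictions are Bayesian, except in the last paragraph.

\paragraph{The steady state.}
By eq.~\eqref{eq:ceiling}, $F$ grows at most logarithmically. Hence $W\to-\infty$ at infinity and at the boundary of the positive orthant, and $W$ attains its maximum. The steady states are exactly the critical points of $W$, at which
\begin{equation}\label{eq:stat}
\lambda=\partial_aF+\nu/K_a^2\,.
\end{equation}
Together with eq.~\eqref{eq:ceiling}, this implies $\sqrt{\nu/\lambda}\le K_a\le\sqrt{\nu/\lambda}+1/\lambda$. By eq.~\eqref{eq:params}, every critical point thus lies in the interior of $\Omega$, where $W$ has a negative definite Hessian. There is therefore just one, $\bK^\infty$, and it maximizes $W$ over the whole positive orthant.

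By the implicit function theorem, $\bK^\infty$ is continuous in $\lambda$. The lower bound on $K_a$ diverges as $\lambda\to0$. At the other end of the allowed range, the upper bound on $n_a$ tends to $10+12.5/\kappa\le22.5$. Every $\bar n\ge23$ is therefore attained.

\paragraph{Proof of Theorem~\ref{thm:dyn}(a).}
Trajectories are bounded because $K_a^2L_a\le K_a$. Whenever $n_a\le10$, we have $dK_a/ds\ge\alpha(\nu-100\lambda/f_0^2)>0$. Hence every trajectory enters $\Omega$ in finite time and stays there.

The function $D$ is the Bregman divergence of $-\sum_a\log K_a$, the standard Lyapunov function for a gradient flow with mobility $K_a^2$~\cite{Alvarez}. Differentiating it gives
\begin{equation}\label{eq:Ddot}
\frac{dD}{ds}=\sum_a\frac{K_a-K_a^\infty}{K_a^2}\,\frac{dK_a}{ds}=\alpha\sum_a(K_a-K_a^\infty)\,\partial_aW\,.
\end{equation}
By Theorem~\ref{thm:concave}, $W+\frac\nu2\sum_a1/K_a$ is concave on $\Omega$. Monotonicity of its gradient, together with $\nabla W(\bK^\infty)=0$, yields
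\begin{equation}
\frac{dD}{ds}\le\frac{\alpha\nu}2\sum_a(K_a-K_a^\infty)\Bigl(\frac1{K_a^2}-\frac1{(K_a^\infty)^2}\Bigr)\le-\frac{\alpha\nu}2\sum_a\frac1{K_a^\infty}\,\frac{(K_a-K_a^\infty)^2}{K_aK_a^\infty}\,.
\end{equation}
Since $x-1-\log x\le(x-1)^2/x$, the right-hand side is at most $-D/(2\tau)$. This proves eq.~\eqref{eq:rate}.\qed

\paragraph{Proof of Theorem~\ref{thm:dyn}(b).}
Let $K_a''=\max\{K_a',\sqrt{\nu/\lambda}\}$. We have $F(\bK')\le F(\bK'')$ by monotonicity, $W(\bK'')\le W(\bK^\infty)$, and $\sum_aK_a'\le\Ktot$. Hence
\begin{equation}
F(\bK')-F(\bK^\infty)\le\sum_a\Bigl[\frac\nu{K_a''}+\lambda(K_a''-K_a')\Bigr]\,.
\end{equation}
Each bracket is the minimum of $\nu/x+\lambda(x-K_a')$ over $x\ge K_a'$. It is therefore at most $\nu/K_a'=8\kappa/n_a'$, which proves eq.~\eqref{eq:gap}. It is also at most $2\sqrt{\nu\lambda}$. Applying eqs.~\eqref{eq:stat} and~\eqref{eq:ceiling} to the most abundant type gives $\lambda\le(f_0/\bar n)(1+8\kappa/\bar n)$. If $\bar n\ge8\kappa$, then $2\sqrt{\nu\lambda}\le8\sqrt{\kappa/\bar n}$, which proves eq.~\eqref{eq:gap2}.\qed

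\paragraph{Non-negative death rates.}
Replacing $\lambda-L_a$ by its positive part gives $dK_a/ds=\alpha\min\{\nu,K_a^2\partial_aW\}$, which has the sign of $\partial_aW$. Thus $W$ strictly increases except at $\bK^\infty$. Its superlevel sets are compact, so LaSalle's invariance principle gives convergence to $\bK^\infty$.

\paragraph{Proof of Theorem~\ref{thm:robust}.}
The invariance of $\Omega$ used only $L_a\ge0$, so it holds for any predictions. By eq.~\eqref{eq:grad}, $L_a=\partial_aF+e_a$, where $e_a\ge0$ and $\sum_aK_ae_a=\Delta$. The calculation in eq.~\eqref{eq:Ddot} now gives
\begin{equation}
\frac1\alpha\frac{dD}{ds}=\sum_a(K_a-K_a^\infty)(\partial_aW+e_a)\le W(\bK)-W(\bK^\infty)+\Delta\,,
\end{equation}
where we used the concavity of $W$ and $K_a^\infty e_a\ge0$. Integrate over $[0,S]$ and use $D(S)\ge0$.\qed

\section{Constructing hard environments}\label{app:hard}

Let $N=2\bar n$, let $\epsilon$ be a small absolute constant, and put
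\begin{equation}
\delta=\sqrt{\epsilon/N}\,,\qquad\gamma=\frac{7\epsilon^3}{9N}\,,\qquad\zeta=\epsilon^5\,.
\end{equation}
All constants implied by $O(\cdot)$ in this appendix are absolute. In particular, they do not depend on $\epsilon$, $N$, or $M$.

\subsection{One odorant and two opposing receptors}

Let $\xi=\pm1$ with equal probability. Take two types with rates $f_\pm=1\pm\delta\xi$ and abundances $K_\pm=N(k\pm\sigma)$, where $|\sigma|\le k$. Write $G(k,\sigma)$ for the resulting value of $F$. It is even in $\sigma$.

Put $m=\avg\xi$, $p_\pm=1\pm m\delta$, and $\chi=(1-m^2)\delta^2$. Then $x_{\pm\pm}=\chi/p_\pm^2$ and $x_{+-}=-\chi/(p_+p_-)$. Inserting $\phi(x)=x^2/2-x^3/6+O(x^4)$ in eq.~\eqref{eq:phi} gives
\begin{align}
h_{++}+h_{--}-2h_{+-}&=\frac{\chi^2}2\Bigl(\frac1{p_+}-\frac1{p_-}\Bigr)^2-\frac{\chi^3}6\Bigl(\frac1{p_+^2}+\frac1{p_-^2}\Bigr)^2+O(\delta^8)\notag\\
&=-\tfrac23\delta^6\,[1+O(m^2+\delta^2)]\,,\\
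h_{++}+h_{--}+2h_{+-}&=2\delta^4\,[1+O(m^2+\delta^2)]\,.
\end{align}
By Lemma~\ref{lem:der} and eq.~\eqref{eq:pyth}, $\partial_\pm I\le\E\,\ell(f_\pm,1)\le\delta^2$, so $G\le4k\epsilon$. Pinsker's inequality then gives $\E m^2\le2G\le8k\epsilon$. Since $T\le2$ and $\E T^2=7/3$, we obtain, uniformly for $k\le4$,
\begin{equation}\label{eq:G}
\partial_\sigma^2G=2\gamma\,[1+O(\epsilon)]\,,\qquad\partial_k^2G=-\tfrac{14}3\epsilon^2\,[1+O(\epsilon)]\le-4\epsilon^2\,.
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:hard}(a).}
The constraint on the total is $k=1$. Along this line $G$ is even and strictly convex, so both endpoints are strict local maxima. At $\sigma=0$, the second derivative of $\zeta\sum_a1/n_a$ with respect to $\sigma$ is $8\epsilon^5/N$. This is smaller than $\partial_\sigma^2G$ for small $\epsilon$.\qed

\paragraph{Bounds valid for all abundances.}
For $k_0\in\{1,2\}$ define
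\begin{equation}
R_{k_0}(k,\sigma)=G(k,\sigma)-G(k_0,0)-(k-k_0)\,\partial_kG(k_0,0)\,.
\end{equation}
For small $\epsilon$,
\begin{align}
R_{k_0}(k_0,\sigma)&=\gamma\sigma^2[1+O(\epsilon)]\ge0\,,\label{eq:R1}\\
R_{k_0}(k,\sigma)&\le\gamma\sigma^2-2\epsilon^2(k-k_0)^2+O(\epsilon\gamma)&&\text{for }k\le4\,,\label{eq:R2}\\
R_{k_0}(k,\sigma)&\le-\epsilon^2&&\text{for }k\ge4\,.\label{eq:R3}
\end{align}
The first two lines follow by integrating eq.~\eqref{eq:G}. At $k=4$, the third follows from the second because $\gamma\le\epsilon^3$. It extends to $k>4$ because $R_{k_0}$ is non-negative at $k=k_0$ and, since $h_{ab}\ge0$, concave along each ray of constant $\sigma/k$.

\subsection{Encoding a graph in the odor statistics}

We use the following result~\cite{BK}. There is an absolute constant $\eta_0>0$ such that it is NP-hard to find, in a 3-regular graph, a cut with at least $1-\eta_0$ times the maximum number of edges.

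Take such a graph, with $V$ vertices and maximum cut size $C_{\max}\ge3V/4$. Orient its edges arbitrarily, and partition them greedily into five matchings, some possibly empty. Let the set of vertices be a sixth class. Introduce one odorant $i$ for each edge and each vertex, with concentration $c_i=1+\xi_i$. To generate a scene, choose a class $Z$ uniformly at random. The $\xi_i$ in that class are independent uniform signs, and all others are zero.

Each vertex $u$ carries two receptor types, so that $M=2V$. Their rates are
\begin{equation}
f_{u\pm}=1\pm\delta\Bigl(\xi_u+\sum_{e\text{ leaving }u}\xi_e-\sum_{e\text{ entering }u}\xi_e\Bigr)\,.
\end{equation}
At most one term in the parentheses is non-zero, so the rates lie in $[1/2,3/2]$. Write the abundances as $K_{u\pm}=N(k_u\pm\sigma_u)$. The constraint on the total becomes $\sum_uk_u=V$.

Given $Z$, the fluctuating odorants are independent and act on disjoint sets of types, so their informations add. Pooling types with identical rates, an edge $(u,v)$ contributes $G(k_u+k_v,\sigma_u-\sigma_v)$, and a vertex $u$ contributes $G(k_u,\sigma_u)$. The spikes depend on $Z$ only through $\bc$, so conditioning on $Z$ lowers the information by an amount between $0$ and $\log6$. Because the graph is regular and $\sum_uk_u=V$, the linear terms in the definition of $R_{k_0}$ sum to zero. Thus, for a constant $B$ independent of $\bK$,
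\begin{equation}\label{eq:decomp}
0\le6F-B-\Phi\le6\log6\,,\qquad
\Phi=\sum_{(u,v)}R_2(k_u+k_v,\sigma_u-\sigma_v)+\sum_uR_1(k_u,\sigma_u)\,.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:hard}(b)}

\paragraph{An upper bound for every distribution.}
Define $\theta_u=\sigma_u/\max\{1,k_u\}\in[-1,1]$ and $\rho_u=\min\{1,|k_u-1|\}$. Each edge obeys
\begin{equation}
R_2\le\gamma(\theta_u-\theta_v)^2+O\bigl(\gamma(\epsilon+\rho_u+\rho_v)\bigr)\,.
\end{equation}
If $k_u,k_v\le2$, this follows from eq.~\eqref{eq:R2}, because then $|\sigma_u-\theta_u|\le\rho_u$ and likewise for $v$. Otherwise $\rho_u+\rho_v\ge1$, and it suffices that $R_2\le O(\gamma)$ by eqs.~\eqref{eq:R2} and~\eqref{eq:R3}.

The same two equations, with $\sigma_u^2\le1+15\rho_u$ for $k_u\le4$, show that each vertex obeys
\begin{equation}
R_1\le\gamma-\epsilon^2\rho_u^2+O\bigl(\gamma(\epsilon+\rho_u)\bigr)\,.
\end{equation}
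Each vertex lies on three edges, so the terms involving $\rho_u$ add up to at most $O(\gamma\rho_u)-\epsilon^2\rho_u^2\le O(\gamma^2/\epsilon^2)=O(\epsilon\gamma)$. Therefore
\begin{equation}\label{eq:upper}
\Phi(\bK)\le\gamma\Bigl[\sum_{(u,v)}(\theta_u-\theta_v)^2+V+O(\epsilon V)\Bigr]\,.
\end{equation}

\paragraph{A good competitor.}
Choose $\bK'$ with $k_u=1$ and $\sigma_u=\pm(1-\epsilon)$, the signs being given by a maximum cut. By eq.~\eqref{eq:R1},
\begin{equation}\label{eq:lower}
\Phi(\bK')\ge\gamma\,[4C_{\max}+V-O(\epsilon V)]\,.
\end{equation}
Every $n_a'$ is at least $\epsilon N/2$, so $\zeta\sum_a1/n_a'\le4\epsilon^4V/N=O(\epsilon\gamma V)$.

\paragraph{Recovering a cut.}
Suppose that $\bK$ satisfies eq.~\eqref{eq:hard}. We may assume $V\ge1/(\epsilon\gamma)$, because for fixed $\bar n$ the remaining graphs have bounded size. Equations~\eqref{eq:decomp}, \eqref{eq:upper}, and~\eqref{eq:lower} then give
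\begin{equation}
\sum_{(u,v)}(\theta_u-\theta_v)^2\ge4C_{\max}-O(\epsilon V)\,.
\end{equation}
The left-hand side is convex in each $\theta_u$. We can therefore move the $\theta_u$ to $\pm1$ one at a time without decreasing it. This produces, in polynomial time, a cut with at least $[1-O(\epsilon)]\,C_{\max}$ edges. Finding such a cut is NP-hard once $\epsilon$ is small enough in terms of $\eta_0$.

Finally, every $\bK'$ with the given total has $\sum_a1/n_a'\ge M/\bar n$. Any distribution within $\zeta M/\bar n$ of the optimum therefore satisfies eq.~\eqref{eq:hard}.\qed

\end{document}
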